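\documentclass[11pt,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{construction}{Construction}
\newenvironment{claimproof}{\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}}{\end{proof}}

\newcommand{\rk}{\mathsf{rk}}
\newcommand{\indeg}{\mathrm{in}}
\newcommand{\outdeg}{\mathrm{out}}
\newcommand{\mw}{\textsc{Multi-Winner}}
\newcommand{\Clique}{\textsc{Clique}}

\title{A Sharp Threshold for the Parameterized Intractability of\\ the Chamberlin-Courant and Monroe Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
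Starting from the result of Chen and Roy [arXiv~'22] that winner determination under the Chamberlin-Courant (CC) and Monroe rules is W[1]-hard for the sum~$\beta$ of Borda misrepresentations, we determine the misrepresentation functions and district sizes to which this hardness extends.
Fix a non-decreasing integer-valued function of the rank that charges $0$ for the first choice and $a>0$ for the second choice, and has supremum~$b\le\infty$.
Require each winner to represent between $\ell$ and $u\le\infty$ voters.
We show that the problem is W[1]-hard for~$\beta$ if $(u-2)(b-a)>\max(\ell,2)\cdot a$, and is fixed-parameter tractable (FPT) otherwise.
For Borda, the Monroe rule is W[1]-hard for every fixed ratio of more than two voters per seat, and FPT for at most two.
For Borda truncated after the top two positions, the CC rule is W[1]-hard, whereas the Monroe rule is NP-hard but FPT.
\end{abstract}

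\section{Introduction}

A \emph{preference profile} consists of a set~$C$ of $m$ alternatives and a set~$V$ of $n$ voters, each with a linear order over~$C$.
We write $\rk_v(c)$ for the number of alternatives that voter~$v$ prefers to~$c$.
Throughout the paper, a \emph{misrepresentation function} is a non-decreasing function $\gamma\colon\mathbb{N}_0\to\mathbb{N}_0$ with $\gamma(0)=0<\gamma(1)$, such that $\gamma(r)$ is computable in time polynomial in~$r$. We put
\[
 a:=\gamma(1)\qquad\text{and}\qquad b:=\sup_r\gamma(r)\in\mathbb{N}\cup\{\infty\}.
\]
The main examples are \emph{Borda}, $\gamma(r)=r$, and \emph{top-$t$ Borda}, $\gamma(r)=\min(r,t)$. The latter models ballots on which only $t$ alternatives are ranked.

Let $\omega\colon V\to C$ be an assignment. Its \emph{winners} are the alternatives in $\omega(V)$, the \emph{load} of an alternative~$c$ is $|\omega^{-1}(c)|$, and the \emph{sum of misrepresentations} is $\rho(\omega):=\sum_{v\in V}\gamma(\rk_v(\omega(v)))$.
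For \emph{district bounds} $\ell\in\mathbb{N}$ and $u\in\mathbb{N}\cup\{\infty\}$ with $1\le\ell\le u$, we study the following problem.

\begin{center}
\begin{minipage}{0.9\linewidth}
$(\gamma,\ell,u)$-\mw\\
\textbf{Input:} A preference profile and integers $1\le k\le n$ and $\beta\ge0$.\\
\textbf{Question:} Is there an assignment~$\omega$ with $\rho(\omega)\le\beta$ that is \emph{valid}, i.e., has exactly $k$ winners, each with a load between $\ell$ and~$u$?
\end{minipage}
\end{center}

The \emph{Chamberlin-Courant} (CC) rule~\cite{CC83} is the case $(\ell,u)=(1,\infty)$.
The \emph{Monroe} rule~\cite{Monroe95} takes its bounds from the input, namely $\ell=\lfloor n/k\rfloor$ and $u=\lceil n/k\rceil$.
Between the two lie the \emph{$X$-balanced} rules~\cite{FT18}, which require that the largest load of a winner be at most $X$ times the smallest.

Chen and Roy~\cite{CR22} proved that, for Borda, the CC rule and the Monroe rule are W[1]-hard with respect to~$\beta$.
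Their reductions use two unbounded resources.
A single badly represented voter costs more than the entire budget~$\beta$, and the Monroe districts grow with the parameter.
We determine how much of these two resources is needed.
It turns out that they trade off against each other, and that the boundary is the inequality
\begin{equation}\tag{$\star$}\label{eq:star}
 (u-2)\cdot(b-a)\;>\;\max(\ell,2)\cdot a .
\end{equation}
We use the convention $0\cdot\infty=0$, so \eqref{eq:star} fails whenever $u\le2$ or $b=a$.

\begin{theorem}\label{thm:hard}
For every fixed misrepresentation function~$\gamma$ and all fixed district bounds $\ell,u$ that satisfy~\eqref{eq:star}, $(\gamma,\ell,u)$-\mw{} is W[1]-hard with respect to~$\beta$.
\end{theorem}

Unless FPT${}={}$W[1], this lower bound holds for no further triple $(\gamma,\ell,u)$.

\begin{theorem}\label{thm:fpt}
Fix a misrepresentation function~$\gamma$. If $\ell,u$ violate~\eqref{eq:star}, then $(\gamma,\ell,u)$-\mw{} can be solved in $(\beta+2)^{O(\beta)}\cdot(n+m)^{O(1)}$ time, even if $\ell$ and $u$ are part of the input.
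\end{theorem}

For the named rules we obtain the following thresholds.

\begin{theorem}\label{thm:rules}
Fix a misrepresentation function~$\gamma$. In each of the following cases, deciding whether the minimum sum of misrepresentations is at most~$\beta$ is W[1]-hard with respect to~$\beta$ if the stated inequality holds, and is FPT otherwise.
\begin{enumerate}[(i)]
 \item\label{it:cc} The CC rule: $b>a$.
 \item\label{it:bal} The $X$-balanced rule, for a fixed rational $X\ge1$: $b>(1+1/X)\cdot a$.
 \item\label{it:mon} The Monroe rule: $b>2a$.
 \item\label{it:quota} The Monroe rule on instances with $n=qk$, for a fixed rational $q\ge1$: $(\lceil q\rceil-2)(b-a)>\lfloor q\rfloor\cdot a$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:borda} evaluates these conditions for the Borda family.
Under top-$t$ Borda with an integer ratio~$q$, the last condition reads $(q-2)(t-2)>2$.
The complexity is not monotone in~$q$: under top-$4$ Borda, three voters per seat are tractable, while every other fixed ratio above two is W[1]-hard.

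\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Misrepresentation & CC & Monroe & W[1]-hard ratios $q=n/k$ for Monroe\\
\midrule
top-$1$ Borda & FPT & FPT & --\\
top-$2$ Borda & W[1]-hard & FPT & --\\
top-$3$ Borda & W[1]-hard & W[1]-hard & $q>3$, $q\ne4$\\
top-$4$ Borda & W[1]-hard & W[1]-hard & $q>2$, $q\ne3$\\
top-$t$ Borda, $t\ge5$ & W[1]-hard & W[1]-hard & $q>2$\\
Borda & W[1]-hard~\cite{CR22} & W[1]-hard~\cite{CR22} & $q>2$\\
\bottomrule
\end{tabular}
\caption{Complexity with respect to~$\beta$. Every fixed ratio not listed in the last column is FPT.}
\label{tab:borda}
\end{table}

The second row separates the two rules, with Monroe as the easier one. Its algorithm cannot be made polynomial unless P${}={}$NP.

\begin{proposition}\label{prop:np}
Under top-$2$ Borda, the decision problem for the Monroe rule is NP-hard, even if $n=3k$.
\end{proposition}

\section{Related Works}

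Procaccia et al.~\cite{PRZ08} proved NP-hardness of both rules for approval misrepresentations, and Lu and Boutilier~\cite{LB11} proved it for CC with Borda.
Skowron et al.~\cite{SFS15} studied approximation, including for truncated ballots.
Faliszewski and Talmon~\cite{FT18} introduced the $X$-balanced rules and showed that they inherit the worst-case behavior of CC and Monroe.
On single-peaked and single-crossing profiles, the separations of the two rules in~\cite{BSU13,SYFE15} go in the direction opposite to ours, with CC as the easier rule.
For weighted matching with lower and upper quotas, where the number of winners is not prescribed, Arulselvan et al.~\cite{ACGMM18} located the step from P to NP-hardness between upper quotas two and three.

Regarding the parameter~$\beta$, Betzler et al.~\cite{BSU13} showed that both rules with Borda are in XP for~$\beta$ and FPT for $k+\beta$.
For approval misrepresentations they are NP-hard already when $\beta=0$~\cite{BSU13}, which is why we assume $\gamma(1)>0$.
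The work closest to ours is that of Chen and Roy~\cite{CR22}.
To encode cliques of size~$h$, they use Monroe districts of $h^2-h+1$ voters and lists of more than~$\beta$ blocker alternatives.
We are not aware of published hardness results for~$\beta$ with a bounded~$\gamma$ as defined above, or with a fixed ratio $n/k$.

Several of our tools are borrowed.
From Chen and Roy we take private blockers and the encoding of incidences by second choices.
Our reduction for $u=\infty$ is a variant of their edge gadget, and its count of edges against endpoints also appears in the reduction for \textsc{Hall Set} by Gaspers et al.~\cite{GKOSS12}.
The last step of our algorithm is color-coding~\cite{AYZ95}, applied as by Papadimitriou and Yannakakis~\cite{PY99} to acyclic queries with disequalities.
The new ingredients are the reduction for finite~$u$, which works all the way down to~\eqref{eq:star}, and the exchange argument that matches it.

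\section{Preliminaries}

We write $[t]:=\{1,\dots,t\}$ and $\lambda:=\max(\ell,2)$.
The \emph{supporters} of an alternative~$c$ are the voters who rank it first, and $p(c)$ is their number.
Let $T:=\{c\in C\mid p(c)>0\}$.
With respect to an assignment~$\omega$, a voter is \emph{moved} if she is not assigned her first choice.
An alternative is \emph{closed} if it belongs to $T\setminus\omega(V)$, and \emph{opened} if it belongs to $\omega(V)\setminus T$.
All supporters of a closed alternative are moved, and each moved voter costs at least $a\ge 1$.
If $\omega$ has $k$ winners, then
\begin{equation}\label{eq:balance}
 \#\text{closed}-\#\text{opened}=|T|-k .
\end{equation}

Informally, \eqref{eq:star} arises as follows.
By~\eqref{eq:balance}, each opened alternative has to be paid for by closing another one.
The problem is easy as long as the moves between closed and opened alternatives form a forest.
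A cycle can be removed by letting its closed alternatives win in place of its opened ones.
For each such pair, this saves at least $\lambda a$ and makes at most $u-2$ voters pay up to $b-a$ more.
So cycles can be necessary only if \eqref{eq:star} holds, and our reduction shows that they then suffice for hardness.

All our reductions build preference orders in the same way.

\begin{construction}\label{con:ballots}
Let $R$ be a constant with $\delta:=\gamma(R)-a\ge1$.
Each voter \emph{names} either a first choice only, or a first and a second choice.
Her order begins with the named alternatives, continues with $R$ \emph{blockers} created for her alone, and ends with all other alternatives in arbitrary order.
\end{construction}

We call a voter \emph{stranded} if she is assigned neither an alternative that she names nor one of her own blockers.
A stranded voter is moved and costs at least $a+\delta$. Hence, if $\tau$ denotes the number of stranded voters, then
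\begin{equation}\label{eq:cost}
 \rho(\omega)\ge a\cdot\#\text{moved}+\delta\tau .
\end{equation}

We reduce from the following problem, which is W[1]-hard with respect to~$h$~\cite{DF13}.
\begin{center}
\begin{minipage}{0.9\linewidth}
\Clique\\
\textbf{Input:} A simple graph $G=(U,E)$ and an integer~$h$.\\
\textbf{Question:} Does $G$ contain $h$ pairwise adjacent vertices?
\end{minipage}
\end{center}
We may assume that $h$ exceeds any given constant, by adding universal vertices, and that $|E|\ge\binom h2$.
For finite~$u$, we first turn \Clique{} into a very sparse constraint satisfaction problem (CSP).
A \emph{binary CSP} on a graph~$H$ has a variable with a finite domain for each vertex, and a constraint, given by its set of allowed pairs, for each edge.

\begin{lemma}\label{lem:csp}
Let $w$ be a fixed positive integer. From $(G,h)$ with $h\ge4$ and $E\neq\emptyset$, one can compute in polynomial time a binary CSP that is satisfiable if and only if $G$ has a clique of size~$h$. Every constraint allows at least one pair, the graph~$H$ depends only on $h$ and~$w$, and the following hold.
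\begin{enumerate}[(P1)]
 \item All degrees in $H$ are two or three, and every edge has an endpoint of degree two.
 \item If $x$ has degree two, then in each constraint on~$x$, each value of~$x$ extends to at most one allowed pair.
 \item Every set~$J$ of variables spans at most $(1+1/w)|J|$ edges of~$H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a variable $x_{i,i'}$ with domain~$U$ for each ordered pair of distinct $i,i'\in[h]$.
For each~$i$, join the $h-1$ variables $x_{i,i'}$ by a cycle of equality constraints.
Join $x_{i,i'}$ and $x_{i',i}$ by the constraint that their values be adjacent in~$G$.
This CSP has a cubic graph, and it is satisfiable exactly if $G$ has a clique of size~$h$.

Now replace each edge $xx'$ by a path with $w$ inner variables, whose domain is the set of allowed pairs of $xx'$.
Consecutive inner variables must be equal, the first must agree with~$x$, and the last must agree with~$x'$.
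This preserves satisfiability and gives (P1) and (P2).
For (P3), consider one path.
If $J$ contains all $w$ inner variables, then it spans at most $w+1$ edges of the path.
Otherwise, fix an inner variable outside~$J$ and map each spanned edge of the path to its endpoint closer to that variable.
This is an injection into the inner variables of the path that belong to~$J$.
Summing over all paths gives~(P3).
\end{proof}

\section{Proof for Theorem~\ref{thm:hard}}

Assume~\eqref{eq:star}. Then $u\ge3$, $b>a$, and $\ell\le\lambda\le u$.

\subsection{Bounded districts}\label{sec:finite}

Let $u$ be finite. By~\eqref{eq:star}, we can fix the constant~$R$ of Construction~\ref{con:ballots} so that
\begin{equation}\label{eq:delta}
 (u-2)\,\delta>\lambda a .
\end{equation}
Apply Lemma~\ref{lem:csp} with $w:=3a+1$, and let $N$ be the set of variables.
Give each variable~$x$ another $u-\deg_H(x)$ unary constraints, each of which allows all values of~$x$.
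Let $\Theta$ be the set of all unary and binary constraints, and let $|\theta|\in\{1,2\}$ be the arity of $\theta\in\Theta$.
Every variable now occurs in exactly $u$ constraints, so $\sum_{\theta\in\Theta}|\theta|=u|N|$.

\begin{construction}\label{con:main}
Create the following alternatives and voters, and complete the orders by Construction~\ref{con:ballots}.
\begin{itemize}
 \item For each variable~$x$ and each value~$i$ of~$x$, create a \emph{value alternative} $(x,i)$ without supporters.
 \item For each $\theta\in\Theta$, create $\lambda-|\theta|$ \emph{hubs}. Each hub has $u-1$ supporters, who name only this hub.
 \item For each $\theta\in\Theta$ and each tuple~$r$ allowed by~$\theta$, create a \emph{tuple alternative} with $\lambda$ supporters.
 As second choices they name, one each, the $\lambda-|\theta|$ hubs of~$\theta$ and the $|\theta|$ value alternatives $(x,r_x)$ for the variables~$x$ of~$\theta$.
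 \item Create any number of \emph{dummies}. Each dummy has between $\lambda$ and $u$ supporters, who name only this dummy.
\end{itemize}
Set $k:=|T|-|\Theta|+|N|$ and $\beta:=\lambda a|\Theta|$.
\end{construction}

Dummies are not needed for Theorem~\ref{thm:hard}. We allow them for use in Section~\ref{sec:rules}.
Note that there are $\lambda|\Theta|-u|N|$ hubs, and that $\beta$ depends only on $h$ and on fixed constants.
With polynomially many dummies, the construction takes polynomial time.
We show that the CSP is satisfiable if and only if there is a valid assignment~$\omega$ with $\rho(\omega)\le\beta$.

For the forward direction, take a solution of the CSP. It selects one tuple alternative for each constraint.
Assign the supporters of these $|\Theta|$ alternatives their second choice, and all other voters their first choice.
This opens $|N|$ value alternatives, each with load~$u$, and every hub gets load~$u$.
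The remaining winners have loads between $\lambda$ and~$u$.
There are $k$ winners, and the sum of misrepresentations is $\lambda a|\Theta|=\beta$.

For the backward direction, let $\omega$ be valid with $\rho(\omega)\le\beta$.
A few stranded voters may be affordable, because $\omega$ can save cost by opening, and thus closing, fewer alternatives.
We have to rule out every trade of this kind.
Define the integer~$j$ so that $|N|-j$ alternatives are opened. By~\eqref{eq:balance}, exactly $|\Theta|-j$ alternatives are closed.
Let $y$ be the number of opened blockers, and $z$ the number of closed hubs.
Call a constraint \emph{idle} if none of its tuple alternatives is closed, and let $\Theta_0$ be the set of idle constraints.
At most $|\Theta|-j-z$ tuple alternatives are closed, so
\begin{equation}\label{eq:idle}
 |\Theta_0|=j+z+\eta\qquad\text{for some }\eta\ge0 .
\end{equation}

\begin{claim}\label{cl:slack}
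If $\lambda<u$, then $j=\tau=0$.
\end{claim}

\begin{claimproof}
Every closed alternative has at least $\lambda$ supporters, since $u-1\ge\lambda$.
Thus \eqref{eq:cost} gives $\delta\tau\le\lambda aj$, and in particular $j\ge0$.

Let $g$ be the number of moved supporters of winning hubs.
Let $Q$ consist of these voters and of all supporters of closed alternatives, so that $|Q|\ge\lambda(|\Theta|-j)+g$.
A voter of~$Q$ who is not stranded is assigned either an opened alternative or a hub of a non-idle constraint.
The opened alternatives take at most $u(|N|-j)$ voters.
A winning hub has room for one voter who does not support it, and for one more per moved supporter. Therefore,
\begin{align*}
 \tau&\ge\lambda(|\Theta|-j)+g-u(|N|-j)-\Big(g+\sum_{\theta\notin\Theta_0}(\lambda-|\theta|)\Big)\\
 &=(u-\lambda)j+\sum_{\theta\in\Theta_0}(\lambda-|\theta|)
 \;\ge\;(u-\lambda)j+(\lambda-2)j\;=\;(u-2)j ,
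\end{align*}
where the last inequality uses~\eqref{eq:idle}.
Hence $(u-2)\delta j\le\lambda aj$. By~\eqref{eq:delta} we get $j=0$, and then $\tau=0$.
\end{claimproof}

If $\lambda=u$, then a hub has fewer supporters than a tuple alternative, and closing hubs needs separate attention.

\begin{claim}\label{cl:tight}
If $\lambda=u$, then $j=z=\tau=0$.
\end{claim}

\begin{claimproof}
Since $u\ge3$, we have $\ell=u$, so every winner has load exactly~$u$. Moreover, \eqref{eq:delta} implies $\delta>a$.
The closed alternatives have $u(|\Theta|-j)-z$ supporters in total, so \eqref{eq:cost} gives
\begin{equation}\label{eq:budget}
 \delta\tau\le uaj+az .
\end{equation}
Every opened blocker represents a stranded voter, so $\tau\ge y$.
A supporter of a closed hub is stranded unless she is assigned one of her own blockers, so $\tau\ge2z-y$.
Adding the two bounds gives $\tau\ge z$, and \eqref{eq:budget} yields $uaj\ge(\delta-a)z$.
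Thus $j\ge0$, and $j=0$ implies $z=0$ and then $\tau=0$.
It remains to derive a contradiction from $j\ge1$.

Let $\theta$ be idle. Let $S_\theta$ consist of the winning hubs of~$\theta$, say $s_\theta$ many, and of all tuple alternatives of~$\theta$.
All members of $S_\theta$ are winners, so together they represent $u|S_\theta|$ voters.
The only voters who name a member of $S_\theta$ are the $u|S_\theta|-s_\theta$ supporters of its members.
So at least $s_\theta$ stranded voters are assigned to $S_\theta$.
The sets $S_\theta$ are disjoint, and each constraint has at least $u-2$ hubs. With~\eqref{eq:idle}, we obtain
\begin{equation}\label{eq:receivers}
 \tau\ge(u-2)|\Theta_0|-z=(u-2)(j+\eta)+(u-3)z .
\end{equation}
If $u\ge4$, then $\delta\tau\ge(u-2)\delta j+\delta z>uaj+az$, which contradicts~\eqref{eq:budget}.

Now let $u=3$. Then \eqref{eq:delta} says $\delta\ge3a+1=w$, and \eqref{eq:receivers} says $\tau\ge j+\eta$.
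Let $J$ be the set of variables without an opened value alternative.
Exactly $|N|-j-y$ value alternatives are opened, so $|J|\ge j+y$.
There are $3|J|$ pairs $(x,\theta)$ such that $x\in J$ occurs in~$\theta$.
A constraint belongs to two such pairs only if it is an edge spanned by~$J$.
By~(P3), the constraint is therefore idle in at most $|\Theta_0|+(1+1/w)|J|$ of the pairs.

For each other pair $(x,\theta)$, pick a closed tuple alternative of~$\theta$ and its supporter whose second choice is a value of~$x$.
These voters are distinct, and none of them is assigned an alternative she names.
The same holds for the $2z$ supporters of closed hubs.
At most $y$ of all these voters are assigned one of their own blockers. Hence
\begin{align*}
 \tau&\ge(2-1/w)|J|-|\Theta_0|+2z-y\\
 &\ge(2-1/w)(j+y)-(j+z+\eta)+2z-y\;\ge\;(1-1/w)j+z-\eta .
\end{align*}
Adding $\tau\ge j+\eta$ gives $2\tau\ge(2-1/w)j+z$. Since $\delta\ge w$ and $j\ge1$,
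\[
 2\delta\tau\ge(2w-1)j+wz=(6a+1)j+(3a+1)z>2(3aj+az),
\]
which again contradicts~\eqref{eq:budget}.
\end{claimproof}

By Claims~\ref{cl:slack} and~\ref{cl:tight}, nobody is stranded, exactly $|N|$ alternatives are opened, and exactly $|\Theta|$ alternatives are closed, each with at least $\lambda$ supporters.
These supporters use up the whole budget. So there are exactly $\lambda|\Theta|$ of them, and no other voter is moved.
Every moved voter is assigned a hub or an opened alternative.
A winning hub keeps its $u-1$ supporters, so each hub takes at most one moved voter.
Each opened alternative takes at most~$u$.
These capacities sum to $(\lambda|\Theta|-u|N|)+u|N|=\lambda|\Theta|$, so all of them are met with equality.
In particular, no blocker is opened, as it would represent a stranded voter.
Consequently, every moved voter is assigned a second choice that she names.

Let $x$ be a variable of degree two in~$H$.
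It has a unary constraint because $u\ge3$, and this constraint has a hub because $\lambda\ge2$.
The hub takes a moved voter, so a tuple alternative of the constraint is closed, and thus some value alternative $(x,i)$ is opened.
By~(P2), each of the $u$ constraints on~$x$ supplies at most one voter who names $(x,i)$.
Since $(x,i)$ has load~$u$, none of these constraints is idle.
By~(P1), it follows that no binary constraint is idle.
Both values occurring in a closed tuple alternative of a binary constraint are opened.
So every variable has an opened value, and it has exactly one because only $|N|$ alternatives are opened.
These values satisfy every binary constraint, as witnessed by its closed tuple alternative.
This completes the proof for finite~$u$.

\subsection{Unbounded districts}

Let $u=\infty$. Fix $R$ with $\gamma(R)>a$, and assume $h>2\lambda a+3$. Set $\beta:=\lambda a\binom h2$.
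Create an alternative without supporters for each vertex of~$G$, and a single hub with $\beta+\lambda$ supporters who name only the hub.
For each edge, create an alternative with $\lambda$ supporters. Two of them name the two endpoints as second choices, one each, and the others name the hub.
Complete the orders by Construction~\ref{con:ballots}, and set $k:=|T|-\binom h2+h$.

For the forward direction, assign the supporters of the edges of a size-$h$ clique their second choice, and all other voters their first choice.
This closes $\binom h2$ edges and opens $h$ vertices, each with load $h-1\ge\ell$.
The assignment is valid and has cost~$\beta$.

For the backward direction, let $\omega$ be valid with $\rho(\omega)\le\beta$. The hub has too many supporters to be closed.
Let $h-j$ alternatives be opened, $y$ of which are blockers.
By~\eqref{eq:balance}, exactly $\binom h2-j$ edges are closed.
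Then \eqref{eq:cost} gives $\delta\tau\le\lambda aj$, so $j\ge0$.
Put $i:=j+y$. Exactly $h-i$ vertices are opened, so $0\le i\le h$.
A closed edge with an unopened endpoint has a supporter who is stranded or assigned one of her own blockers. Hence
\[
 \tau\ge\binom h2-j-\binom{h-i}2-y=\frac{i(2h-i-3)}2\ge\frac{i(h-3)}2 .
\]
If $i\ge1$, then $\delta\tau>\lambda ai\ge\lambda aj$, which is impossible.
So $j=y=\tau=0$, and all $\binom h2$ closed edges have both endpoints among the $h$ opened vertices.
These vertices form a clique. This proves Theorem~\ref{thm:hard}.

\section{Proof for Theorem~\ref{thm:fpt}}

Assume that \eqref{eq:star} fails.
Call an alternative $c\in T$ \emph{regular} if $\ell\le p(c)\le u$, and \emph{irregular} otherwise.
The \emph{move graph} of an assignment~$\omega$ is the directed multigraph on~$C$ that has, for each moved voter~$v$, an arc from her first choice to $\omega(v)$.
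The load of~$c$ equals $p(c)+\indeg(c)-\outdeg(c)$, where $\indeg$ and $\outdeg$ denote degrees in this graph.
If $\omega$ is valid and $\rho(\omega)\le\beta$, then there are at most $\beta$ arcs, and each irregular alternative is incident to one of them.
So we reject if there are more than $2\beta$ irregular alternatives.

\subsection{The structure of an optimal assignment}

Consider a yes-instance. Let $\omega$ be a valid assignment with minimum $\rho(\omega)$ and, subject to this, with the fewest opened alternatives.
Its move graph has no directed cycle, since returning the voters of such a cycle to their first choices would keep all loads and lower the cost.
At each alternative~$c$, match $\min(\indeg(c),\outdeg(c))$ incoming arcs with as many outgoing arcs.
This partitions the arcs into directed paths, which we call \emph{chains}.
A closed alternative~$c$ is the start of $p(c)$ chains and lies on no other chain.
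An opened alternative with load~$r$ is the end of $r$ chains and lies on no other chain.

Let $K$ be the undirected bipartite multigraph whose two sides are the closed regular alternatives and the opened alternatives, with one edge for each chain that leads from the first side to the second.

\begin{claim}\label{cl:forest}
$K$ is a forest. In particular, it has no parallel edges.
\end{claim}

\begin{claimproof}
We use two operations.
To \emph{cancel} a chain, assign all its voters their first choice. This transfers one unit of load from the end of the chain to its start, and saves at least~$a$.
To \emph{redirect} a chain to an alternative~$c$, assign $c$ to its last voter. This transfers one unit of load from the end of the chain to~$c$, and raises the cost by at most $b-a$.

Suppose that $K$ has a cycle. Let $c_1,o_1,\dots,c_g,o_g$ be a shortest one, where the $c_i$ are closed, the $o_i$ are opened, and $g=1$ stands for parallel edges.
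Call a chain \emph{inner} if it starts and ends on this cycle.
There is a number $e\ge2$ such that each vertex of the cycle lies on exactly $e$ inner chains.
This is clear for $g=1$. For $g\ge2$, the graph~$K$ is simple and the cycle has no chord, so $e=2$.
Let $r_i$ be the load of~$o_i$, and let $\mu_i:=\min(p(c_i),r_i)$.
Both $p(c_i)$ and $r_i$ are at least $\ell$ and at least~$e$, so $\mu_i\ge\max(\ell,e)\ge\lambda$.

Cancel all inner chains. Then, for each $i\in[g]$, do the following.
\begin{itemize}
 \item Cancel $\mu_i-e$ of the non-inner chains that start at~$c_i$.
 \item Of the $r_i-e$ non-inner chains that end at~$o_i$, redirect $\mu_i-e$ to the ends of the chains just canceled, one for each chain. Redirect the other $r_i-\mu_i$ to~$c_i$.
\end{itemize}
No chain is treated twice, because a non-inner chain has at most one of its two ends on the cycle.
Afterwards $o_i$ has load~$0$, $c_i$ has load $\mu_i+(r_i-\mu_i)=r_i$, and all other loads are unchanged.
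So the new assignment is valid and has fewer opened alternatives.
The cost changes by at most
\[
 \sum_{i\in[g]}\big((r_i-e)(b-a)-\mu_ia\big)\;\le\;g\cdot\big((u-2)(b-a)-\lambda a\big)\;\le\;0 .
\]
This includes the infinite cases: if $b=\infty$, then $u\le2$ and no chain is redirected, and if $u=\infty$, then $b=a$.
We have contradicted the choice of~$\omega$.
\end{claimproof}

\subsection{Finding the assignment}

The underlying undirected graph of the move graph may still have cycles, through regular winners and through irregular alternatives.
We remove them by splitting these vertices. A \emph{sketch} consists of
\begin{itemize}
 \item a directed multigraph on abstract \emph{nodes}, with at most $\beta$ arcs and without loops or isolated nodes;
 \item a cost in $[\beta]$ for each arc;
 \item a label for each node, which is \textsf{closed}, \textsf{opened}, \textsf{kept}, or a specific irregular alternative;
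 \item for each node, a partition of its incident arcs into \emph{ports}.
\end{itemize}
We require that splitting every node into its ports yields a forest when directions are ignored.
Since there are at most $2\beta$ nodes and $2\beta+3$ labels, all sketches can be listed in $(\beta+2)^{O(\beta)}$ time.

The move graph of~$\omega$, without its isolated vertices, gives a sketch~$\Gamma_\omega$ as follows.
Each arc gets the cost of its voter.
Irregular alternatives are labeled by themselves, closed regular ones by \textsf{closed}, opened ones by \textsf{opened}, and regular winners by \textsf{kept}.
A \textsf{closed} or \textsf{opened} node has a single port.
At every other node, each matched pair of arcs is a port, and so is each unmatched arc.
The split graph arises from~$K$ by subdividing edges, attaching pendant paths, and adding disjoint paths.
It is a forest by Claim~\ref{cl:forest}.

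A \emph{realization} of a sketch maps each arc to a voter and each port to an alternative, such that the following hold.
\begin{enumerate}[(R1)]
 \item The voter of an arc supports the alternative of its tail port. Her misrepresentation by the alternative of its head port equals the cost of the arc.
 \item Let $c$ be the alternative of a port of node~$x$.
 If $x$ is labeled by an irregular alternative, then $c$ is this alternative.
 If $x$ is \textsf{closed}, then $c$ is regular and $p(c)=\outdeg(x)$.
 If $x$ is \textsf{opened}, then $p(c)=0$.
 If $x$ is \textsf{kept}, then $c$ is regular and $\ell\le p(c)+\indeg(x)-\outdeg(x)\le u$.
 \item Distinct arcs get distinct voters, and ports of distinct nodes get distinct alternatives.
\end{enumerate}
Ports of the same node are not required to get the same alternative.
A realization \emph{induces} an assignment: the voter of each arc gets the alternative of its head port, and every other voter gets her first choice.

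\begin{claim}\label{cl:real}
The sketch $\Gamma_\omega$ has a realization, and every realization of it induces a valid assignment of cost $\rho(\omega)$.
\end{claim}

\begin{claimproof}
The voters and alternatives from which $\Gamma_\omega$ was built form a realization.
Consider an arbitrary realization. By (R1) and (R3), the induced assignment has cost $\rho(\omega)$. We check the loads using (R2) and~(R3).

Each irregular alternative labels a node and has the same load as under~$\omega$.
The alternative of a \textsf{closed} node has load~$0$.
The alternative of an \textsf{opened} node~$x$ has load $\indeg(x)$, which lies between $\ell$ and~$u$.
Now let $c$ be the alternative of some ports of a \textsf{kept} node~$x$.
Matched pairs do not change the load of~$c$, and the $|\indeg(x)-\outdeg(x)|$ unmatched arcs at~$x$ are all incoming or all outgoing.
So the load of~$c$ lies between $p(c)$ and $p(c)+\indeg(x)-\outdeg(x)$, and hence between $\ell$ and~$u$.
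Every alternative~$c$ not used by any port is regular or has no supporters, and has load $p(c)$.

The winners are thus the irregular winners of~$\omega$, one alternative for each \textsf{opened} node, and all regular alternatives except one for each \textsf{closed} node.
Their number does not depend on the realization, so it equals~$k$.
\end{claimproof}

\begin{claim}\label{cl:color}
Given a sketch, one can find a realization, or report that there is none, in $(\beta+2)^{O(\beta)}\cdot(n+m)^{O(1)}$ time.
\end{claim}

\begin{claimproof}
View the $s\le3\beta$ arcs and ports as variables. The case $s=0$ is trivial.
Condition (R2) restricts the domains, and (R1) consists of binary constraints on a forest, namely the subdivision of the split graph.
Such a CSP can be solved in polynomial time by dynamic programming.

To enforce (R3), compute a family of colorings $V\cup C\to[s]$ such that every set of at most $s$ elements is colored injectively by some member.
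This takes $2^{O(s)}\cdot(n+m)^{O(1)}$ time~\cite{AYZ95}.
For each member, try all of the at most $s^s$ ways to color the variables so that variables required to differ by~(R3) get different colors.
Restrict each domain to the color of its variable, and solve the CSP on the forest.
Every solution found satisfies~(R3).
Conversely, if a realization exists, then some member is injective on its image, and the realization survives one of the trials.
\end{claimproof}

The algorithm applies Claim~\ref{cl:color} to every sketch. It accepts if one of the realizations found induces a valid assignment of cost at most~$\beta$, which it checks directly.
It never accepts a no-instance, and by Claim~\ref{cl:real} it accepts every yes-instance.
This proves Theorem~\ref{thm:fpt}.

\section{Proof for Theorem~\ref{thm:rules}}\label{sec:rules}

Statement~\eqref{it:cc} is the case $(\ell,u)=(1,\infty)$ of Theorems~\ref{thm:hard} and~\ref{thm:fpt}.

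For statement~\eqref{it:bal}, note that an assignment with $k$ winners is $X$-balanced if and only if it is valid for the bounds $\ell$ and $u=\lfloor X\ell\rfloor$, for some $\ell\in[n]$.
If $X(b-a)\le a$, then $(u-2)(b-a)\le X\ell(b-a)\le\ell a$ for all these pairs, and we apply Theorem~\ref{thm:fpt} to each of them.

If $X(b-a)>a$, fix $\ell\ge4$ with $(X\ell-3)(b-a)>\ell a$, and let $u:=\lfloor X\ell\rfloor$. Then \eqref{eq:star} holds.
Use Construction~\ref{con:main} with $2\beta+1$ dummies that have $\ell$ supporters each, and $2\beta+1$ dummies that have $u$ supporters each.
In an assignment of cost at most~$\beta$, at most $2\beta$ alternatives are incident to an arc of the move graph.
So some winner has load exactly~$\ell$, and some winner has load exactly~$u$.
If the assignment is $X$-balanced, then every winner has a load of at most $X\ell$ and at least $u/X>\ell-1$, so the load lies between $\ell$ and~$u$.
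Conversely, loads between $\ell$ and $u$ are $X$-balanced.
Hardness now follows from Section~\ref{sec:finite}.

For statement~\eqref{it:quota}, let $\ell:=\lfloor q\rfloor$ and $u:=\lceil q\rceil$.
The stated inequality is equivalent to~\eqref{eq:star}, because both fail for $q\le2$, and $\lambda=\ell$ for $q>2$.
If it fails, then Theorem~\ref{thm:fpt} applies.
If it holds, then we only need to achieve $n=qk$ in Construction~\ref{con:main}.
For an integer~$q$, there are $q(|\Theta|-|N|)$ hubs with $q-1$ supporters each, and all other alternatives in~$T$ have $q$ supporters.
So $n=q|T|-q(|\Theta|-|N|)=qk$ holds already.

For a non-integer~$q$ we have $u=\ell+1$. Let $n_0$ and $k_0$ be the numbers of voters and seats without dummies.
Choose an integer $k=O(n_0)$ such that $qk$ is an integer and both
\[
 D_\ell:=(u-q)k-(uk_0-n_0)\qquad\text{and}\qquad D_u:=(q-\ell)k-(n_0-\ell k_0)
\]
are non-negative.
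Add $D_\ell$ dummies with $\ell$ supporters each and $D_u$ dummies with $u$ supporters each.
The number of seats becomes $k_0+D_\ell+D_u=k$, and the number of voters becomes $n_0+\ell(k-k_0)+D_u=qk$.

For statement~\eqref{it:mon}, first let $b\le2a$.
Every Monroe instance has $u\le\ell+1$, so $(u-2)(b-a)\le(\ell-1)a$, and Theorem~\ref{thm:fpt} applies.
If $b>2a$, then $(q-2)(b-a)>qa$ holds for a sufficiently large integer~$q$, and hardness follows from statement~\eqref{it:quota}.

\section{Proof for Proposition~\ref{prop:np}}

We reduce from the NP-hard problem \textsc{Exact Cover by 3-Sets}~\cite{GJ79}, which asks whether a family~$\mathcal F$ of three-element subsets of a $3d$-element set contains $d$ pairwise disjoint members.
For each element, create an alternative with two supporters who name only this alternative.
For each set, create an alternative with three supporters who name its three elements as second choices, one each.
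Complete the orders by Construction~\ref{con:ballots} with $R=2$.
Set $k:=|\mathcal F|+2d$ and $\beta:=3d$. Then $n=3k$ and $|T|-k=d$.

For the forward direction, assign the supporters of $d$ disjoint sets their second choice, and all other voters their first choice.
This gives $k$ winners with load three, at cost~$3d$.

For the backward direction, take a valid assignment of cost at most $3d$.
Only blockers can be opened. If $y$ of them are, then $d+y$ alternatives are closed by~\eqref{eq:balance}. Let $z$ of the closed alternatives be elements.
A supporter of a closed element costs two, unless she is assigned her first blocker, in which case she costs one.
So the cost is at least $3(d+y-z)+4z-y=3d+2y+z$, which forces $y=z=0$.
Thus $d$ sets are closed, their supporters are assigned their second choices, and nobody else is moved.
Every element has load three, so it lies in exactly one closed set. Hence the closed sets are pairwise disjoint.

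\begin{thebibliography}{99}

\bibitem{AYZ95}
N.~Alon, R.~Yuster, and U.~Zwick.
Color-coding.
\emph{Journal of the ACM}, 42(4):844--856, 1995.

\bibitem{ACGMM18}
A.~Arulselvan, \'A.~Cseh, M.~Gro{\ss}, D.~F. Manlove, and J.~Matuschke.
Matchings with lower quotas: Algorithms and complexity.
\emph{Algorithmica}, 80(1):185--208, 2018.

\bibitem{BSU13}
N.~Betzler, A.~Slinko, and J.~Uhlmann.
On the computation of fully proportional representation.
\emph{Journal of Artificial Intelligence Research}, 47:475--519, 2013.

\bibitem{CC83}
J.~R. Chamberlin and P.~N. Courant.
Representative deliberations and representative decisions: Proportional representation and the Borda rule.
\emph{American Political Science Review}, 77(3):718--733, 1983.

\bibitem{CR22}
J.~Chen and S.~Roy.
Parameterized intractability for multi-winner election under the Chamberlin-Courant rule and the Monroe rule.
arXiv:2202.12006, 2022.

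\bibitem{DF13}
R.~G. Downey and M.~R. Fellows.
\emph{Fundamentals of Parameterized Complexity}.
Springer, 2013.

\bibitem{FT18}
P.~Faliszewski and N.~Talmon.
Between proportionality and diversity: Balancing district sizes under the Chamberlin-Courant rule.
In \emph{Proceedings of AAMAS~2018}, pages 14--22, 2018.

\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}.
W.~H. Freeman, 1979.

\bibitem{GKOSS12}
S.~Gaspers, E.~J. Kim, S.~Ordyniak, S.~Saurabh, and S.~Szeider.
Don't be strict in local search!
In \emph{Proceedings of AAAI~2012}, 2012. arXiv:1208.1688.

\bibitem{LB11}
T.~Lu and C.~Boutilier.
Budgeted social choice: From consensus to personalized decision making.
In \emph{Proceedings of IJCAI~2011}, pages 280--286, 2011.

\bibitem{Monroe95}
B.~L. Monroe.
Fully proportional representation.
\emph{American Political Science Review}, 89(4):925--940, 1995.

\bibitem{PY99}
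C.~H. Papadimitriou and M.~Yannakakis.
On the complexity of database queries.
\emph{Journal of Computer and System Sciences}, 58(3):407--427, 1999.

\bibitem{PRZ08}
A.~D. Procaccia, J.~S. Rosenschein, and A.~Zohar.
On the complexity of achieving proportional representation.
\emph{Social Choice and Welfare}, 30(3):353--362, 2008.

\bibitem{SFS15}
P.~Skowron, P.~Faliszewski, and A.~Slinko.
Achieving fully proportional representation: Approximability results.
\emph{Artificial Intelligence}, 222:67--103, 2015.

\bibitem{SYFE15}
P.~Skowron, L.~Yu, P.~Faliszewski, and E.~Elkind.
The complexity of fully proportional representation for single-crossing electorates.
\emph{Theoretical Computer Science}, 569:43--57, 2015.

\end{thebibliography}

\end{document}
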